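\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}

\title{Safe and Almost Global Shortest-Path Navigation by Continuous Feedback in Generic $C^2$ Environments of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the navigation of a velocity-controlled point to a fixed destination in a known, compact, connected free space of $\R^n$, $n\ge2$, with $C^2$ boundary. The obstacles may have any shape and topology. After a generic deformation of the free space, which can be arbitrarily small, a safe, continuous, time-invariant feedback makes the destination almost globally asymptotically stable. It follows the globally shortest path from every initial position outside a compact set of measure zero. Genericity holds both in measure and in category, and it cannot be dropped in any dimension. In the undeformed free space, and hence in every sphere world, the same stability is achieved with paths at most $1+\varepsilon$ times the shortest, for any prescribed $\varepsilon>0$. These feedbacks are built from shortest paths and are not in closed form. We also disprove the conjecture of Cheniouni, Berkane and Tayebi that their successive-projection controller is almost globally stabilizing in three-dimensional sphere worlds. It fails on a nonempty open set of sphere worlds in every dimension $n\ge3$.
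\end{abstract}

\section{Introduction}

\subsection{Motivation}
A navigation feedback should avoid collisions, depend continuously on the position, reach the destination from almost everywhere, and produce short paths. Cheniouni, Berkane and Tayebi \cite{CBT} pursue these goals in sphere worlds by projecting a nominal velocity onto the cones that enclose the blocking obstacles. Their main theorem \cite[Theorem 1]{CBT} asserts safety, convergence to a set of equilibria, instability of the undesired part of that set, local exponential stability of the destination, and \emph{quasi-optimality}. The last property describes how the direction of motion is chosen and does not compare the path with a shortest one. Almost global asymptotic stability (AGAS) is obtained for this controller only in the plane, under a restriction on the arrangement of the obstacles, and is conjectured for $n=3$.

We ask whether continuity and AGAS are compatible with true length optimality, in any dimension and for obstacles of any shape.

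\subsection{Prior Literature}
Navigation functions \cite{KR} give AGAS on smooth compact connected free spaces. The reactive laws of \cite{AK,SB} give AGAS under curvature conditions, and smooth feedback plans with reduced bending are built on cell decompositions in \cite{AL}. Hybrid feedback gives global convergence among convex obstacles in $\R^n$ \cite{SPT}. None of these methods guarantees shortest paths. The closest optimality results concern a single spherical obstacle, where shortest paths are generated by a continuous feedback \cite[Lemma 2]{CBT} and by a globally stabilizing hybrid feedback \cite{CBT2}.

Descending the optimal cost-to-go is classical \cite[Chapter 8]{LaValle}, but the resulting feedback is discontinuous. So are the nearly time-optimal patchy feedbacks of \cite{AB}. Rifford \cite{Rifford} obtains smooth AGAS feedbacks by constructing a control-Lyapunov function with a stratified singular set. Our control law follows the same idea of giving up convergence on a closed null set. For exact optimality, however, the function cannot be chosen: it must be the geodesic distance.

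Two difficulties then arise. First, the singular set of a distance function can have a closure of positive measure, as shown in \cite{MM} for the distance from a $C^{1,1}$ curve. Second, shortest paths merge and branch on obstacles \cite{ABB,ABC,ACS}, so stopping the vehicle at a single point can block an open set of initial positions. The papers \cite{ABC,ACS} establish the existence and propagation of singularities of the distance around $C^2$ obstacles. We need a bound in the opposite direction. To our knowledge, none was available for the set of positions whose shortest paths meet the closure of the nonuniqueness set.

\subsection{Contributions}
The positive results assume a known, compact, connected free space with $C^2$ boundary and a fixed interior destination.
\begin{itemize}
\item For a generic deformation of any such free space, a continuous feedback achieves safety, AGAS and globally shortest paths outside a compact null set (Theorem \ref{thm:main}). No convexity, curvature or arrangement condition is used, and a path may touch the boundary in infinitely many intervals.
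\item In every such free space, without deformation, the same holds with paths at most $1+\varepsilon$ times the shortest (Theorem \ref{thm:all}). For sphere worlds, a new controller thus replaces the local stability in \cite[Theorem 1]{CBT} by AGAS, and quasi-optimality by a bound on length.
\item The controller of \cite{CBT} fails to be AGAS on a nonempty open set of sphere worlds for every $n\ge3$ (Theorem \ref{thm:conj}).
\item In every dimension $n\geq2$, exact optimality is impossible in some smooth free space (Theorem \ref{thm:sharp}).
\end{itemize}
The main step uses the fact that the minimal energy of a path is semiconcave in each deformation parameter, hence twice differentiable almost everywhere. Deriving quadratic growth from such differentiability is a known device in finite-dimensional optimization \cite{BDL}; see also \cite{DL} for generic nondegeneracy. The use of second-order conditions to stabilize uniqueness is also classical \cite{BS}. We prove the versions needed for paths among obstacles.

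\subsection{Organization}
Sections 2 and 3 fix the notation and the problem. Section 4 introduces the sets used by the controller, which is defined in Section 5. Section 6 contains the main results, Section 7 the counterexamples, and Section 8 the conclusion. All proofs are in the Appendix.

\section{Notations and Preliminaries}
We write $|\cdot|$ for the Euclidean and operator norms, $\mathcal B(c,r)$ for a closed ball, $\dist$ for the Euclidean distance, and $e_1,\dots,e_n$ for the coordinate vectors. For functions on $[0,1]$, the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the Sobolev spaces $H^1$, $H^1_0$, $W^{2,\infty}$ have their usual meaning. Unmarked integrals are over $[0,1]$. A null set is a set of Lebesgue measure zero. A residual set is one that contains a countable intersection of dense open sets.

Fix a destination $x_d\in\R^n$. For $\nu\in\{2,3,\dots,\infty\}$, let $\mathcal D^\nu$ be the set of maps $\Phi=\id+X$, where $X\in C^\nu(\R^n,\R^n)$ is bounded together with each derivative up to order $\nu$, $X(x_d)=0$, and $\sup|DX|<1/2$. These maps are diffeomorphisms. With the topology of uniform convergence of these derivatives, $\mathcal D^\nu$ is a metrizable Baire space.

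We also need a measure on deformations. Let $\varphi$ be smooth, positive on the open unit ball and zero elsewhere. Enumerate the fields
\[
z\mapsto\Big[\varphi\Big(\frac{z-q}{r}\Big)-\varphi\Big(\frac{x_d-q}{r}\Big)\Big]e_l,
\qquad q\in\mathbb Q^n,\quad r\in\mathbb Q_{>0},\quad 1\le l\le n.
\]
Multiply them by positive constants to obtain $X_1,X_2,\dots$ with $\|X_j\|_{C^j}\le2^{-j-2}$, and set
\begin{equation}\label{eq:family}
\Phi_a:=\id+\sum_{j\ge1}a_jX_j\in\mathcal D^\infty,\qquad a\in[-1,1]^{\mathbb N}.
\end{equation}
``Almost every $a$'' refers to independent uniform coordinates. The map $a\mapsto\Phi_a$ is continuous for the product topology, and every neighborhood of $0$ has positive probability. A property that holds for almost every $a$ therefore holds for maps $\Phi_a$ arbitrarily $C^\infty$-close to the identity.

\section{Problem Formulation}
The vehicle obeys
\begin{equation}\label{eq:sys}
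\dot x=u(x)
\end{equation}
and must remain in a free space $\F\subset\R^n$, $n\ge2$.

\begin{assumption}\label{as}
The set $\F=\{h\ge0\}$ is compact and connected, where $h\in C^2(\R^n)$, $\nabla h\ne0$ on $\{h=0\}$, and $h(x_d)>0$.
\end{assumption}

This covers every compact connected domain with $C^2$ boundary. It includes every \emph{sphere world}, obtained from a closed ball by removing the interiors of finitely many disjoint closed balls lying in its interior. If $\Phi$ is a $C^2$ diffeomorphism fixing $x_d$, then $\Phi(\F)$ satisfies Assumption \ref{as} with $h\circ\Phi^{-1}$.

Let $d(x)$ be the least length of a path in $\F$ from $x_d$ to $x$. Under Assumption \ref{as}, $d$ is Lipschitz on $\F$ for the Euclidean distance.

\begin{definition}
A feedback $u:\F\to\R^n$ is \emph{admissible} if it is continuous and, from each point of $\F$, system \eqref{eq:sys} has a unique maximal forward solution in $\F$, defined for all $t\ge0$.
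\end{definition}

Admissibility implies safety in the usual sense. It gives $\nabla h\cdot u\ge0$ on $\partial\F$. If $u$ is extended near $\F$ by composing it with the nearest-point projection onto $\F$, then $\dist(\cdot,\F)$ cannot increase along a solution outside $\F$. Hence no solution leaves $\F$.

We seek an admissible feedback for which $x_d$ is AGAS, that is, stable and attractive from all initial positions outside a null set. The trajectory from almost every $x$ should have length $d(x)$.

\section{Sets Definition and Classification of Positions}
Let $\A(x)$ be the set of $H^1$ curves $\alpha:[0,1]\to\F$ with $\alpha(0)=x_d$ and $\alpha(1)=x$. The energy $E(\alpha):=\frac12\|\alpha'\|_2^2$ attains its minimum $\frac12d(x)^2$ on $\A(x)$. The set $\Gamma(x)$ of minimizers consists of the shortest paths, parametrized with constant speed.

If $\alpha\in\Gamma(x)$, then $d(\alpha(t))=t\,d(x)$, so $\alpha$ is injective when $x\ne x_d$. The subpath $t\mapsto\alpha(st)$ belongs to $\Gamma(\alpha(s))$. By concatenation, it is the only element of $\Gamma(\alpha(s))$ whenever $\Gamma(x)=\{\alpha\}$. The regularity in the next lemma is known (see \cite[Remark 2.8]{ABC}); we include a proof because we use the multiplier.

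\begin{lemma}\label{lem:geo}
Let Assumption \ref{as} hold.
\begin{itemize}
\item[i)] Each $\alpha\in\Gamma(x)$ belongs to $W^{2,\infty}$, and there is a unique $\lambda\in L^\infty$ such that, almost everywhere,
\begin{equation}\label{eq:EL}
\alpha''=-\lambda\nabla h(\alpha),\qquad \lambda\,h(\alpha)=0,\qquad
0\le\lambda\le\frac{2d(x)^2\max_{\F}|D^2h|}{\min_{\partial\F}|\nabla h|^2}.
\end{equation}
\item[ii)] Let $\Psi_k\to\id$ in $\mathcal D^2$. Let $\alpha_k$ be a shortest path in $\Psi_k(\F)$ from $x_d$ to $y_k$, with multiplier $\lambda_k$, and suppose that $y_k\to y$. Along a subsequence, $\alpha_k$ converges in $C^1$ to some $\alpha\in\Gamma(y)$, and $\lambda_k$ converges weakly-$*$ in $L^\infty$ to the multiplier of $\alpha$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix \ref{ap:geo}.\end{proof}

The controller uses the following sets.
\begin{itemize}
\item The \emph{uniqueness set} $\mathcal U$ consists of the $x\in\F$ for which $\Gamma(x)$ has a single element, denoted by $\alpha_x$.
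\item The \emph{cut set} $\mathcal K$ is the closure of $\F\setminus\mathcal U$.
\item The \emph{exceptional set} $\Z=\Z(\F)$ consists of the $x\in\F$ for which some path in $\Gamma(x)$ meets $\mathcal K$.
\item The \emph{navigable set} is $\G:=\F\setminus\Z$.
\end{itemize}
The set $\Z$ contains $\mathcal K$ and is compact by Lemma \ref{lem:geo}. The set $\G$ is contained in $\mathcal U$ and contains a ball about $x_d$. If $x\in\G$, then the whole path $\alpha_x$ lies in $\G$.

\begin{definition}\label{def:nd}
An interior point $x\ne x_d$ of $\F$ is \emph{nondegenerate} if $\Gamma(x)=\{\alpha\}$ and
\begin{equation}\label{eq:Q}
Q_\alpha(J):=\int|J'|^2-\lambda\,D^2h(\alpha)(J,J)>0
\end{equation}
for every nonzero $J$ in $\mathcal V_\alpha:=\{J\in H^1_0:\ \lambda\,\nabla h(\alpha)\cdot J=0\text{ a.e.}\}$.
\end{definition}

\section{Control Design}
Fix a gain $\gamma>0$. Let $\sigma(x):=\min\{1,\,2\dist(x,\Z)/\dist(x_d,\Z)\}$, with $\sigma\equiv1$ if $\Z$ is empty. The control law is
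\begin{equation}\label{eq:u}
u(x):=\begin{cases}-\gamma\,\sigma(x)\,\alpha_x'(1),&x\in\G,\\ 0,&x\in\Z.\end{cases}
\end{equation}
It points along the shortest path and slows the vehicle near $\Z$. Near the destination it equals $-\gamma(x-x_d)$.

\section{Safety and Stability Analysis}
The first lemma holds whatever the size of $\Z$.

\begin{lemma}[Safety]\label{lem:safe}
Under Assumption \ref{as}, the feedback \eqref{eq:u} is admissible. The solution from any $x\in\G$ runs backward along $\alpha_x$ and converges to $x_d$.
\end{lemma}
\begin{proof}See Appendix \ref{ap:safe}.\end{proof}

It remains to show that $\Z$ is generically null. We show that nondegenerate points are typical, and that they stay out of the exceptional set even when the free space is perturbed.

\begin{lemma}\label{lem:generic}
Under Assumption \ref{as}, for almost every $a$, almost every point of $\Phi_a(\F)$ is nondegenerate in $\Phi_a(\F)$.
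\end{lemma}
\begin{proof}See Appendix \ref{ap:generic}.\end{proof}

\begin{lemma}\label{lem:stable}
Let Assumption \ref{as} hold, let $x$ be nondegenerate in $\F$, and let $\Psi_k\to\id$ in $\mathcal D^2$. Then $\Psi_k(x)\notin\Z(\Psi_k(\F))$ for all large $k$. In particular, $x\in\G$.
\end{lemma}
\begin{proof}See Appendix \ref{ap:stable}.\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\F\subset\R^n$, $n\ge2$, and $x_d$ satisfy Assumption \ref{as}. Consider the closed loop \eqref{eq:sys}, \eqref{eq:u} constructed in the free space $\Phi(\F)$. The following statements hold for $\Phi=\Phi_a$ and almost every $a$. For each $\nu\in\{2,\dots,\infty\}$, they also hold for all $\Phi$ in a residual subset of $\mathcal D^\nu$.
\begin{itemize}
\item[i)] The feedback is admissible, so the free space is forward invariant.
\item[ii)] The undesired equilibria form a compact null set $\Z$, and each of them is unstable.
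\item[iii)] The destination is locally exponentially stable and attracts every position outside $\Z$. In particular, it is AGAS.
\item[iv)] From every position outside $\Z$, the trajectory is the unique globally shortest collision-free path to $x_d$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{ap:main}.\end{proof}

Theorem \ref{thm:main} does not say whether a prescribed free space is one of the good ones. Since the deformation can be arbitrarily small, however, the feedback can be transported back at an arbitrarily small cost in length.

\begin{theorem}\label{thm:all}
Let $\F\subset\R^n$, $n\ge2$, and $x_d$ satisfy Assumption \ref{as}, and let $\varepsilon>0$. There is a feedback on $\F$ itself that satisfies items i)--iii) of Theorem \ref{thm:main}, with a compact null set $\Z_\varepsilon$ in place of $\Z$. Its trajectory from every $x\in\F\setminus\Z_\varepsilon$ has length at most $(1+\varepsilon)\,d(x)$.
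\end{theorem}
\begin{proof}See Appendix \ref{ap:all}.\end{proof}

Theorem \ref{thm:all} applies to every sphere world in every dimension $n\ge2$. It needs neither the arrangement condition nor the curvature condition of \cite[Assumptions 3 and 4]{CBT}.

\section{Counterexamples}

\subsection{Successive projections in dimension $n\ge3$}
We recall the controller of \cite{CBT} for a sphere world with obstacles $\mathcal O_i=\mathcal B(c_i,r_i)$. At a position $x$, put $V_i=(c_i-x)/|c_i-x|$ and $\theta_i=\arcsin(r_i/|c_i-x|)$. For a vector $v$ making an angle $\vartheta\le\theta_i$ with $V_i$, let
\begin{equation}\label{eq:proj}
\Pi_iv:=v-|v|\,\frac{\sin(\theta_i-\vartheta)}{\sin\theta_i}\,V_i .
\end{equation}
This vector has the same component orthogonal to $V_i$ as $v$, and its norm is $|v|\sin\vartheta/\sin\theta_i$. If it is nonzero, it makes the angle $\theta_i$ with $V_i$.

The controller starts from $\gamma(x_d-x)$. Among the obstacles that meet the segment $[x,x_d]$, it selects the one nearest to $x_d$ and applies \eqref{eq:proj}. The ray from $x$ in the new direction touches that obstacle at a point $\hat c$. The step is repeated with $\hat c$ in place of $x_d$, until no other obstacle meets the segment or the vector vanishes. In the later steps, \cite{CBT} measures nearness from $\hat c$ in its algorithm and from the previous obstacle in its text. The next result holds for both conventions.

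\begin{theorem}\label{thm:conj}
For every $n\ge3$ there are a sphere world and a destination for which the successive-projection controller drives a nonempty open set of initial positions to undesired equilibria. If $n$ is odd, one undesired equilibrium is Lyapunov stable. These properties persist under all sufficiently small changes of the centers, the radii and the destination.
\end{theorem}
\begin{proof}See Appendix \ref{ap:conj}.\end{proof}

The case $n=3$ disproves the conjecture stated after \cite[Theorem 1]{CBT}. In that case, a chain of slightly off-center projections turns the escape direction by about half a turn around the line of equilibria. The mechanism is the familiar one by which Lorentz boosts compose to a rotation (the Thomas--Wigner rotation).

\subsection{Necessity of the genericity condition}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there are a free space with $C^\infty$ boundary and a destination, satisfying Assumption \ref{as}, for which no admissible feedback steers almost every position to $x_d$ along a shortest path.
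\end{theorem}
\begin{proof}See Appendix \ref{ap:sharp}.\end{proof}

Thus Theorem \ref{thm:main} cannot hold for all $\Phi$, and Theorem \ref{thm:all} cannot hold with $\varepsilon=0$.

\section{Conclusion}
In a generic compact connected free space with $C^2$ boundary, continuity, safety and AGAS cost nothing in path length. In the remaining such spaces, the cost is an arbitrarily small factor. Unlike the controller of \cite{CBT}, the law \eqref{eq:u} requires the shortest paths and the set $\Z$, and we claim no efficient way to compute them. We also claim neither Lipschitz continuity nor a travel time that is uniform near $\Z$. Computable approximations with the same stability are a natural next question.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:geo}}\label{ap:geo}
i) Let $C=\{t:h(\alpha(t))=0\}$ be the contact set. Off $C$ we have $\alpha''=0$. Given $t_0\in C\cap(0,1)$, choose a $C^2$ chart $\Theta$ near $\alpha(t_0)$ whose last coordinate is $h$, and a small open interval $I\ni t_0$.

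Let $w\in H^1$ have compact support in $I$ and satisfy $\nabla h(\alpha)\cdot w\ge0$. For small $s\ge0$, replacing $\alpha$ on $I$ by $\Theta^{-1}(\Theta(\alpha)+sD\Theta(\alpha)w)$ gives a curve in $\A(x)$. Its $H^1$ derivative at $s=0$ is $w$, so $\int\alpha'\cdot w'\ge0$. The functional $w\mapsto\int\alpha'\cdot w'$ therefore depends only on $\nabla h(\alpha)\cdot w$, and is a positive functional of it. Hence $\alpha''=-\nabla h(\alpha)\mu$ on $I$, for a nonnegative Radon measure $\mu$ carried by $C$.

The function $g=h\circ\alpha\ge0$ satisfies
\[
g''=D^2h(\alpha)(\alpha',\alpha')\,dt-|\nabla h(\alpha)|^2\mu .
\]
Put $M=d(x)^2\max_\F|D^2h|$. The function $g+Mt^2/2$ is locally convex off $C$. It has a supporting line at each point of $C$, where $g$ is minimal. It is therefore convex on $I$, which gives $|\nabla h(\alpha)|^2\mu\le2M\,dt$. This bound does not depend on $I$ and proves \eqref{eq:EL}. The multiplier is unique because $\nabla h(\alpha)\ne0$ on $C$.

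ii) The functions $h\circ\Psi_k^{-1}$ converge to $h$ in $C^2$ on compact sets. The length of $\alpha_k$ is $(1+o(1))\,d(\Psi_k^{-1}(y_k))$, which tends to $d(y)$. By i), $\lambda_k$ and $\alpha_k''$ are uniformly bounded. The Arzel\`a--Ascoli and Banach--Alaoglu theorems give a convergent subsequence. The limit curve lies in $\F$ and has speed $d(y)$, and \eqref{eq:EL} passes to the limit. \qed

\subsection{Proof of Lemma \ref{lem:safe}}\label{ap:safe}
By Lemma \ref{lem:geo}, the map $x\mapsto\alpha_x$ is continuous from $\G$ to $C^1$. So $u$ is continuous on the relatively open set $\G$. It is continuous at the points of $\Z$ because $|u(x)|=\gamma\sigma(x)d(x)\le K\dist(x,\Z)$ for a constant $K$. The same bound and Gronwall's inequality show that every solution starting in $\Z$ is constant.

For $x\in\G$, let $s$ solve the Lipschitz scalar equation
\begin{equation}\label{eq:s}
\dot s=-\gamma\,\sigma(\alpha_x(s))\,s,\qquad s(0)=1 .
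\end{equation}
Since $\alpha_{\alpha_x(s)}'(1)=s\,\alpha_x'(s)$, the curve $\alpha_x(s(t))$ solves \eqref{eq:sys}. The function $\sigma$ has a positive minimum on the path $\alpha_x$, so $s(t)\to0$. Along these solutions, and along the constant ones, $d$ decreases at the rate $|u|$.

Now let $y(\cdot)$ be any solution in $\F$ with $y(0)=x\in\G$. At each time $t$ it agrees to first order with the solution just constructed from $y(t)$. As $d$ is Lipschitz, $d\circ y$ has right derivative $-|u(y)|=-|\dot y|$. Thus $d(x)-d(y(t))$ is the length of $y|_{[0,t]}$. If $x=x_d$, then $y$ is constant. Otherwise, $y|_{[0,t]}$ followed by a shortest path to $x_d$ is itself shortest. Hence $y(t)=\alpha_x(s(t))$ with $s=d(y)/d(x)$, and this $s$ solves \eqref{eq:s}. This proves uniqueness. \qed

\subsection{Proof of Lemma \ref{lem:generic}}\label{ap:generic}
\textbf{Step 1: choice of $a$ and $x$.} The function
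\[
W(x,a):=\min_{\alpha\in\A(x)}E(\Phi_a\circ\alpha)
\]
is half the squared distance in $\Phi_a(\F)$ from $x_d$ to $\Phi_a(x)$. It is continuous in $(x,a)$. Since $\frac14E(\alpha)\le E(\Phi_a\circ\alpha)\le\frac94E(\alpha)$, the minimum can be restricted to curves with $E(\alpha)\le M$, where $M$ is independent of $x$ and $a$. For each such curve, $E(\Phi_a\circ\alpha)$ is a quadratic polynomial in $a_j$ with leading coefficient at most $M$. Hence $W-Ma_j^2$ is concave in $a_j$.

A concave function of one variable has a second-order Taylor expansion almost everywhere. The set of $(x,a)$ at which $W$ has such an expansion in $a_j$ is Borel, because the limits involved can be taken along rational increments. By Fubini's theorem, for almost every $a$ and then almost every $x$, the expansion exists for all $j$. Fix such a pair, with $x\ne x_d$ interior. Since $\Phi_a$ preserves null sets, it suffices to prove that $\Phi_a(x)$ is nondegenerate.

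From now on write $\F$, $h$, $x$ for $\Phi_a(\F)$, $h\circ\Phi_a^{-1}$, $\Phi_a(x)$, and put $Y_j=X_j\circ\Phi_a^{-1}$. Adding $t$ to $a_j$ composes $\Phi_a$ with $\id+tY_j$. With $E_0=\frac12d(x)^2$, we therefore have
\begin{equation}\label{eq:exp}
f_j(t):=\min_{\beta\in\A(x)}E(\beta+tY_j\circ\beta)=E_0+p_jt+q_jt^2+o(t^2).
\end{equation}
The fields $Y_j$ have two properties.
\begin{itemize}
\item[(A)] For every compactly supported $C^1$ field $Y$, the derivative $DY$ is a uniform limit of linear combinations of the $DY_j$.
\item[(B)] For every open ball $N\not\ni x_d$, every $p\in N$ and every $l$, some $Y_j$ equals $\psi e_l$, where $\psi\ge0$ has compact support in $N$ and $\psi(p)>0$.
\end{itemize}
For (A), mollify $Y\circ\Phi_a$ with $\varphi$ at a small rational scale, and approximate the convolution by Riemann sums. For (B), take a small rational ball containing $\Phi_a^{-1}(p)$.

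Define $B_Y(\beta):=\int\beta'\cdot DY(\beta)\beta'$, so that
\[
E(\beta+tY\circ\beta)=E(\beta)+tB_Y(\beta)+\tfrac12t^2\|DY(\beta)\beta'\|_2^2 .
\]
By \eqref{eq:exp}, there are $K_j,t_j>0$ such that
\begin{equation}\label{eq:key}
E(\beta)-E_0+t\,\big(B_{Y_j}(\beta)-p_j\big)\ge-K_jt^2
\end{equation}
whenever $|t|\le t_j$, $\beta\in\A(x)$ and $E(\beta)\le E_0+1$.

\medskip\noindent\textbf{Step 2: the shortest path is unique.} Let $\alpha,\beta\in\Gamma(x)$. Inequality \eqref{eq:key} forces $B_{Y_j}(\alpha)=p_j=B_{Y_j}(\beta)$. By (A) and integration by parts,
\[
\big[\alpha'\cdot Y(\alpha)\big]_0^1-\int\alpha''\cdot Y(\alpha)
=\big[\beta'\cdot Y(\beta)\big]_0^1-\int\beta''\cdot Y(\beta)
\]
for all compactly supported $C^1$ fields $Y$. By uniform approximation, this holds for all continuous fields on $\F$. Take $Y(z)=y(d(z)/d(x))$ with $y:\R\to\R^n$ smooth. Then $Y(\alpha(t))=y(t)=Y(\beta(t))$, and integrating by parts again gives $\int(\alpha'-\beta')\cdot y'=0$. Since $y$ is arbitrary, $\alpha=\beta$.

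Let $\alpha$ be this path and $\lambda$ its multiplier. By \eqref{eq:EL}, for $\beta=\alpha+w\in\A(x)$,
\begin{equation}\label{eq:id}
E(\beta)-E_0=\tfrac12\|w'\|_2^2+\int\lambda\,\nabla h(\alpha)\cdot w .
\end{equation}

\medskip\noindent\textbf{Step 3: quadratic growth.} We claim that there is $c>0$ with
\begin{equation}\label{eq:growth}
E(\beta)-E_0\ge c\,\|\beta-\alpha\|_\infty^2\qquad\text{for all }\beta\in\A(x).
\end{equation}
Otherwise there are $\beta_k=\alpha+w_k\in\A(x)$ with $\delta_k:=\|w_k\|_\infty>0$ and $E(\beta_k)-E_0=o(\delta_k^2)$. As $\F$ is bounded, this is a minimizing sequence. Weak compactness in $H^1$ and Step 2 then give $\delta_k\to0$.

Where $\lambda>0$ we have $h(\alpha)=0\le h(\beta_k)$, so $\nabla h(\alpha)\cdot w_k\ge-K\delta_k^2$ for a constant $K$. By \eqref{eq:id}, $w_k/\delta_k$ is bounded in $H^1_0$. A subsequence converges weakly in $H^1_0$, and uniformly, to some $J$ with $\|J\|_\infty=1$.

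For smooth $Y$,
\[
B_Y(\beta_k)-B_Y(\alpha)=\int w_k'\cdot DY(\beta_k)\beta_k'-\int\alpha''\cdot\big(Y(\beta_k)-Y(\alpha)\big).
\]
Since $\beta_k\to\alpha$ in $H^1$, this expression divided by $\delta_k$ tends to
\[
L(Y):=\int J'\cdot DY(\alpha)\alpha'-\alpha''\cdot DY(\alpha)J .
\]
Put $\beta=\beta_k$ and $t=s\delta_k$ in \eqref{eq:key}, divide by $\delta_k^2$, and let $k\to\infty$. We get $sL(Y_j)\ge-K_js^2$ for every real $s$, so $L(Y_j)=0$. By (A), $L(Y)=0$ for all compactly supported $C^1$ fields.

The curve $\alpha$ is an embedded $C^1$ arc, so there is a $C^1$ function $\tau$ on $\R^n$ with $\tau(\alpha(t))=t$. Take $Y=y\circ\tau$ near the arc, with $y:\R\to\R^n$ smooth. Then
\[
0=L(Y)=\int y'\cdot\Big(J'-\big(\nabla\tau(\alpha)\cdot J\big)\,\alpha''\Big).
\]
Thus $J'=(\nabla\tau(\alpha)\cdot J)\,\alpha''$ almost everywhere. This is a linear equation with bounded coefficients, and $J(0)=0$. Hence $J=0$, a contradiction.

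\medskip\noindent\textbf{Step 4: every contact carries the multiplier.} Let $C=\{t:h(\alpha(t))=0\}$, a compact subset of $(0,1)$. We claim that $C$ is the support of the measure $\lambda\,dt$. Suppose instead that $\lambda=0$ almost everywhere near some $t_0\in C$, and let $p=\alpha(t_0)$.

Since $\alpha$ is injective, a small open ball $N$ about $p$ avoids $x$ and $x_d$ and satisfies $\lambda=0$ almost everywhere on $\alpha^{-1}(N)$. We may also assume that $v\cdot\nabla h\ge c_0>0$ on $N$ for some $v=\pm e_l$. By (B), one of the fields $\pm Y_j$ has the form $Y=\psi v$, with $\psi\ge0$ compactly supported in $N$ and $\psi(p)>0$.

Let $f(t)$ be the least energy of a curve from $x_d$ to $x$ in $\F^t:=(\id+tY)(\F)$. Then $f(t)=f_j(\pm t)$. Since $B_Y(\alpha)=\int\lambda\nabla h(\alpha)\cdot Y(\alpha)=0$, we have
\[
f(t)=E_0+q_jt^2+o(t^2).
\]
For small $t<0$ we have $h(z+tY(z))\le h(z)$ for all $z$. As $\id+tY$ is a bijection, it follows that $\F\subset\F^t$. Hence $f(t)\le E_0$ and $q_j\le0$.

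For small $t>0$ we have $h(z+tY(z))\ge h(z)+c_0t\psi(z)$. Therefore $\F^t\subset\F$, and $h\ge c_0t\psi(p)/2$ on the part of $\F^t$ in a fixed neighborhood of $p$. Since $h(p)=0$, this gives $\dist(p,\F^t)\ge c_1t$ with $c_1>0$. By \eqref{eq:growth}, $f(t)\ge E_0+cc_1^2t^2$. Thus $q_j>0$, a contradiction.

\medskip\noindent\textbf{Step 5: positivity of $Q_\alpha$.} We show that $Q_\alpha(J)\ge2c\|J\|_\infty^2$ for $J\in\mathcal V_\alpha$. Choose a Lipschitz map $\zeta:[0,1]\to\R^n$ that vanishes at $0$ and $1$ and satisfies $\nabla h(\alpha)\cdot\zeta=1$ near $C$.

By Step 4, the continuous function $g=\nabla h(\alpha)\cdot J$ vanishes on $C$. Its truncations $g_\eta=\max\{-\eta,\min\{g,\eta\}\}$ equal $g$ near $C$. They tend to $0$ in $H^1$ as $\eta\downarrow0$, because $g'=0$ almost everywhere on $\{g=0\}$. Approximating $J$ by $J-g_\eta\zeta$, we may therefore assume that $\nabla h(\alpha)\cdot J=0$ near $C$.

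Given $\eta>0$, choose a smooth function $\rho$ with $\eta\le\rho+\frac12D^2h(\alpha)(J,J)\le2\eta$ on $[0,1]$. Let $\beta_s=\alpha+sJ+s^2\rho\,\zeta$. Uniformly on a neighborhood of $C$,
\[
h(\beta_s)=h(\alpha)+s^2\big(\rho+\tfrac12D^2h(\alpha)(J,J)\big)+o(s^2),
\]
and elsewhere $h(\alpha)$ has a positive lower bound. So $\beta_s\in\A(x)$ for small $s$. Insert $\beta_s$ in \eqref{eq:id} and \eqref{eq:growth}, divide by $s^2$, and let $s\to0$. This gives
\[
c\|J\|_\infty^2\le\tfrac12\|J'\|_2^2+\int\lambda\rho\le\tfrac12Q_\alpha(J)+2\eta\int\lambda .
\]
Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:stable}}\label{ap:stable}
Put $\F_k=\Psi_k(\F)$ and $h_k=h\circ\Psi_k^{-1}$. Suppose that, along a subsequence, some shortest path in $\F_k$ to $\Psi_k(x)$ meets the cut set of $\F_k$. These paths converge to $\alpha_x$ by Lemma \ref{lem:geo}. After passing to a further subsequence, there are points $y_k\to\alpha_x(T)$, for some $T\in[0,1]$, each with two distinct shortest paths $\alpha_k,\beta_k$ in $\F_k$. We have $T>0$, since a fixed ball about $x_d$ lies in $\F_k$ for large $k$.

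The curve $\alpha(t)=\alpha_x(Tt)$ is the unique shortest path to $\alpha_x(T)$. Its multiplier is $\lambda(t)=T^2\lambda_x(Tt)$, where $\lambda_x$ is that of $\alpha_x$. For $J\in\mathcal V_\alpha$, let $\tilde J(t)=J(t/T)$ on $[0,T]$ and $\tilde J=0$ on $[T,1]$. Then $\tilde J\in\mathcal V_{\alpha_x}$ and $Q_\alpha(J)=TQ_{\alpha_x}(\tilde J)$. So $Q_\alpha$ is positive on $\mathcal V_\alpha\setminus\{0\}$.

By Lemma \ref{lem:geo}, both $\alpha_k$ and $\beta_k$ converge to $\alpha$, and their multipliers $\lambda_k,\mu_k$ converge weakly-$*$ to $\lambda$. Let $w_k=\beta_k-\alpha_k\in H_0^1$, $\delta_k=\|w_k\|_\infty>0$ and $H=D^2h(\alpha)$. By \eqref{eq:EL},
\[
\|w_k'\|_2^2=\int\mu_k\nabla h_k(\beta_k)\cdot w_k-\lambda_k\nabla h_k(\alpha_k)\cdot w_k .
\]
Taylor's formula gives, with uniform errors,
\begin{align}
-\nabla h_k(\alpha_k)\cdot w_k&=\tfrac12H(w_k,w_k)-h_k(\beta_k)+o(\delta_k^2)&&\text{where }\lambda_k>0,\label{eq:tay}\\
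\nabla h_k(\beta_k)\cdot w_k&=\tfrac12H(w_k,w_k)-h_k(\alpha_k)+o(\delta_k^2)&&\text{where }\mu_k>0.\notag
\end{align}
Consequently,
\begin{equation}\label{eq:two}
\|w_k'\|_2^2+\int\lambda_kh_k(\beta_k)+\int\mu_kh_k(\alpha_k)
=\int\frac{\lambda_k+\mu_k}{2}\,H(w_k,w_k)+o(\delta_k^2).
\end{equation}
The three terms on the left are nonnegative, so each is $O(\delta_k^2)$. A subsequence of $w_k/\delta_k$ thus converges weakly in $H^1_0$, and uniformly, to some $J$ with $\|J\|_\infty=1$. Dividing \eqref{eq:two} by $\delta_k^2$ and using weak lower semicontinuity yields $Q_\alpha(J)\le0$.

Moreover, \eqref{eq:tay} and the bound $\int\lambda_kh_k(\beta_k)=O(\delta_k^2)$ give
\[
\int\lambda_k\,|\nabla h_k(\alpha_k)\cdot w_k|=O(\delta_k^2).
\]
Dividing by $\delta_k$ and passing to the limit, we obtain $\int\lambda\,|\nabla h(\alpha)\cdot J|=0$. So $J\in\mathcal V_\alpha\setminus\{0\}$, a contradiction. The last assertion of the lemma is the case $\Psi_k=\id$. \qed

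\subsection{Proof of Theorem \ref{thm:main}}\label{ap:main}
Suppose first that $\Z=\Z(\Phi(\F))$ is null. Lemma \ref{lem:safe} gives i), iv) and the attractivity in iii). Local exponential stability holds because $u(x)=-\gamma(x-x_d)$ near $x_d$. The zeros of $u$ are $x_d$ and the points of $\Z$. Every nonempty relatively open subset of the free space has positive measure, so each $z\in\Z$ is a limit of points of $\G$. Their trajectories converge to $x_d\ne z$, which proves ii).

It remains to show that $\Z(\Phi(\F))$ is null for the stated maps. Call $\Phi$ \emph{good} if almost every point of $\Phi(\F)$ is nondegenerate. By Lemma \ref{lem:stable}, the exceptional set is null when $\Phi$ is good. By Lemma \ref{lem:generic}, $\Phi_a$ is good for almost every $a$.

For the residual statement, let $\Phi\in\mathcal D^\nu$. Lemma \ref{lem:generic}, applied to $\Phi(\F)$, shows that $\Phi_a\circ\Phi$ is good for almost every $a$. Taking $a$ near $0$, we see that good maps are dense in $\mathcal D^\nu$.

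Let $\Lambda(\Phi)$ be the measure of the compact set $\Phi^{-1}(\Z(\Phi(\F)))\subset\F$. Suppose that $\Phi$ is good and $\Phi_k\to\Phi$ in $\mathcal D^\nu$. Apply Lemma \ref{lem:stable} in $\Phi(\F)$ with $\Psi_k=\Phi_k\circ\Phi^{-1}$. Almost every $x\in\F$ then lies outside $\Phi_k^{-1}(\Z(\Phi_k(\F)))$ for large $k$, and dominated convergence gives $\Lambda(\Phi_k)\to0$. For each integer $i\ge1$, the interior of $\{\Lambda<1/i\}$ therefore contains all good maps and is dense. On the intersection of these interiors, $\Lambda=0$. \qed

\subsection{Proof of Theorem \ref{thm:all}}\label{ap:all}
Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)\le1+\varepsilon$. Choose $\Phi=\Phi_a$ as in Theorem \ref{thm:main} with $\sup|D\Phi-I|\le\eta$. Let $\tilde u$ be the feedback \eqref{eq:u} of $\Phi(\F)$, and set
\[
u(x)=D\Phi(x)^{-1}\,\tilde u(\Phi(x)),\qquad \Z_\varepsilon=\Phi^{-1}\big(\Z(\Phi(\F))\big).
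\]
The smooth diffeomorphism $\Phi$ conjugates the two closed loops, so i)--iii) carry over. It multiplies the length of any curve by a factor in $[1-\eta,1+\eta]$. The image of the trajectory from $x\notin\Z_\varepsilon$ is shortest in $\Phi(\F)$, so it has length at most $(1+\eta)d(x)$. The trajectory itself has length at most $(1+\eta)d(x)/(1-\eta)$. \qed

\subsection{Proof of Theorem \ref{thm:conj}}\label{ap:conj}
Write $x=(y,z)\in\R^{n-1}\times\R$, and let $\mathbb S$ be the unit sphere of $\R^{n-1}$.

\medskip\noindent\textbf{Step 1: maps of $\mathbb S$.} For $b\in\R^{n-1}$ with $|b|\ne1$, let $P_b(\omega)=(\omega+b)/|\omega+b|$. Let $\mathcal S$ be the uniform closure of the set of finite compositions of these maps. It is closed under composition.

As $k\to\infty$, the iterate $(P_{b/k})^k$ converges uniformly to the time-one map of $\dot\omega=b-(b\cdot\omega)\omega$, since it is a consistent one-step scheme for this equation. Identify $\omega$ with the line $\R(1,\omega)$. The time-one map is then the action of the Lorentz boost $\exp\left(\begin{smallmatrix}0&b^\top\\ b&0\end{smallmatrix}\right)$. The generators of the boosts and their commutators span $\mathfrak{so}(1,n-1)$, and the inverse of a boost is a boost. Finite products of boosts therefore fill the identity component of the Lorentz group. In particular, $SO(n-1)\subset\mathcal S$.

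We choose $g\in\mathcal S$ and a compact set $\Omega\subset\mathbb S$ such that
\begin{equation}\label{eq:in}
g(\omega)\cdot\omega<0\ \text{ on }\Omega,\qquad \nabla\kappa(\omega)\cdot g(\omega)>0\ \text{ on }\partial\Omega,
\end{equation}
where $\kappa(y)=y_1-\sqrt3\,|y_\perp|$ for $y=(y_1,y_\perp)\in\R\times\R^{n-2}$, and $\partial\Omega$ is the boundary in $\mathbb S$.
\begin{itemize}
\item If $n$ is odd, take $g=-\id\in SO(n-1)$ and $\Omega=\mathbb S$. Then $\partial\Omega$ is empty.
\item If $n$ is even, take $g=\mathrm{diag}(1,-I_{n-2})\circ P_{(-3/2,0)}$ and $\Omega=\mathbb S\cap\{\kappa\ge0\}$. Then $g(\omega)$ is a positive multiple of $(\omega_1-\frac32,-\omega_\perp)$. On $\Omega$ we have $\omega_1\in[\sqrt3/2,1]$, which gives the first inequality. On $\partial\Omega$, the product $\nabla\kappa\cdot g$ is a positive multiple of $\sqrt3-\frac32>0$.
\end{itemize}
The inequalities are strict, so some finite composition $P_{b_{m-1}}\circ\dots\circ P_{b_1}$ also satisfies \eqref{eq:in}. For $\omega\in\mathbb S$, put $\omega^1=\omega$ and $\omega^{j+1}=P_{b_j}(\omega^j)$. Set $p_1=0$ and $\rho_1=1$, and choose recursively
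\[
p_{j+1}=p_j-\rho_jb_j,\qquad \rho_{j+1}>\rho_j(1+|b_j|).
\]
Since $p_m$ does not depend on $\rho_m$, we can take $\rho_m$ so large that the map $\omega\mapsto p_m+\rho_m\omega^m$ satisfies \eqref{eq:in}.

\medskip\noindent\textbf{Step 2: the sphere world.} For small $\delta>0$, take the workspace $\mathcal B(0,m+2)$ and
\[
x_d=(0,m+1),\qquad c_j=(m+1-j)\,(\delta p_j,1),\qquad r_j=(m+1-j)\,\delta\rho_j\qquad(1\le j\le m).
\]
The obstacle $\mathcal O_j$ lies within $O(\delta)$ of $(0,m+1-j)$, so this is a sphere world.

Let $x=(y,z)$ be near $0$ with $y\ne0$, and put $\omega=y/|y|$. The segment $[x,x_d]$ meets $\mathcal O_1$, which is selected first. The component of $x_d-x$ orthogonal to $V_1$ is a positive multiple of $((m-z)\omega,|y|)$. As $x\to0$, the direction after the first projection is therefore $\xi_1(\omega)+o(1)$, uniformly in $\omega$, where
\[
\xi_1(\omega)=\big(\delta\rho_1\omega,\ (1-\delta^2\rho_1^2)^{1/2}\big).
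\]
Let $\xi_{j+1}$ be the direction of $\Pi_{j+1}\xi_j$, with $\Pi_{j+1}$ evaluated at $x=0$. We claim that, for small $\delta$, these directions are well defined and
\begin{equation}\label{eq:xi}
\xi_j(\omega)=\big(\delta(p_j+\rho_j\omega^j),\,1\big)+O(\delta^2)
\end{equation}
uniformly in $\omega$. This holds for $j=1$. At $x=0$ we have $V_{j+1}=(\delta p_{j+1},1)+O(\delta^2)$ and $\theta_{j+1}=\delta\rho_{j+1}+O(\delta^2)$. If \eqref{eq:xi} holds for $j$, then
\[
\xi_j-V_{j+1}=\delta\rho_j\,(\omega^j+b_j,\,0)+O(\delta^2).
\]
Because $|b_j|\ne1$ and $\rho_j(1+|b_j|)<\rho_{j+1}$, the angle between $\xi_j$ and $V_{j+1}$ lies strictly between $0$ and $\theta_{j+1}$. The component of $\xi_j$ orthogonal to $V_{j+1}$ has direction $(\omega^{j+1},0)+O(\delta)$. This gives \eqref{eq:xi} for $j+1$.

We next check the order of selection. Let $\hat c_j$ be the tangency point on $\mathcal O_j$. The segment $[0,\hat c_j]$ misses the obstacles of smaller index. For $j<m$ it crosses the interior of $\mathcal O_{j+1}$, by the angle bound. Among the obstacles of larger index, $\mathcal O_{j+1}$ is strictly the nearest both to $\hat c_j$ and to $\mathcal O_j$.

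Fix $\delta$ so small that all of this holds and the $y$-component of $\xi_m$ satisfies \eqref{eq:in}. By continuity and compactness of $\mathbb S$, the controller $u$ selects exactly $\mathcal O_1,\dots,\mathcal O_m$, in this order, at every $x$ near $0$ with $y\ne0$. There it is smooth and nonzero, and its direction is $\xi_m(y/|y|)+o(1)$. It vanishes on the axis $y=0$ near $0$. Since projections do not increase norms, $|u(x)|\le K|y|$ for a constant $K$.

\medskip\noindent\textbf{Step 3: the trap.} There are thus $\varrho,c>0$ such that, for $|x|\le\varrho$ and $y\ne0$,
\[
\frac{d}{dt}|y|\le-c\,|\dot x|\quad\text{if }\frac{y}{|y|}\in\Omega,
\qquad\quad
\frac{d}{dt}\kappa(y)>0\quad\text{if }\frac{y}{|y|}\in\partial\Omega .
\]
Take $|x(0)|<\varrho/(1+1/c)$ with $y(0)/|y(0)|$ in the interior of $\Omega$. Such positions form a nonempty open set. While the solution stays in $\mathcal B(0,\varrho)$, it cannot reach the axis in finite time, and $y/|y|$ cannot leave $\Omega$. Its length is then at most $|y(0)|/c$. Hence, for all $t\ge0$,
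\[
|x(t)|\le(1+1/c)\,|x(0)|<\varrho .
\]
The trajectory has finite length, so it converges to a zero of $u$ near the origin. If $n$ is odd, the last bound holds for every $x(0)$ near $0$, because the points of the axis are equilibria. The origin is then Lyapunov stable.

Finally, perturb the centers, radii and destination slightly. A small rigid change of coordinates puts $c_1$ and $x_d$ back on the $z$-axis. The directions $\xi_j(\omega)$ depend continuously on the data, and all the conditions imposed on them are strict inequalities on compact sets. So the argument still applies. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}\label{ap:sharp}
\textbf{Step 1: a necessary condition.} Suppose that an admissible $u$ steers almost every position to $x_d$ along a shortest path. We show that $\F\setminus\mathcal U$ is null.

Call $y\ne x_d$ \emph{directed} if $\alpha'(1)$ is the same for all $\alpha\in\Gamma(y)$. At a directed point, $u(y)$ is a nonnegative multiple of $-\alpha'(1)$. This follows by approximating $y$ by positions with shortest trajectories, and using Lemma \ref{lem:geo} and the continuity of $u$. Every point strictly between the endpoints of a shortest path is directed, because replacing its initial part by another shortest path must give a $C^1$ curve. Every interior point $y\neq x_d$ at which $d$ is differentiable is also directed, since $\alpha'(1)=d(y)\nabla d(y)$ there.

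By Rademacher's theorem, almost every $x$ is thus directed and has a trajectory that traces some $\alpha\in\Gamma(x)$. Suppose that $\beta\in\Gamma(x)$ differs from $\alpha$. Let $T\in(0,1]$ be least with $\alpha=\beta$ on $[T,1]$. The trajectory passes through $\alpha(T)$ and moves on, so $u(\alpha(T))\ne0$ by uniqueness of solutions. On a short interval $[T-\eta,T]$, the vector $u(\beta(t))$ is therefore a positive continuous multiple of $-\beta'(t)$. This piece of $\beta$, reparametrized, is a solution from $\alpha(T)$. By uniqueness it coincides with the corresponding piece of $\alpha$, contradicting the choice of $T$.

\medskip\noindent\textbf{Step 2: a planar example.} In the annulus $\{1\le|y|\le10\}$, take $x_d=(-4,1)$ and $x_0=(1,-1/8)$. The clockwise angle from $x_d$ to $x_0$ is less than $\pi$. The unique shortest path $\alpha_0$ therefore runs horizontally to $(0,1)$, along the unit circle to $(1,0)$, and vertically to $x_0$. Let $b=(1,1)/\sqrt2$. For $|\tau|\le2r$, let $\F_\tau$ be the annulus with the open disk of radius $r$ about $c_\tau=(-2,1+\tau)$ removed.

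For $x$ near $x_0$, a shortest path in $\F_\tau$ to $x$ is at most $\pi r+|x-x_0|$ longer than $\alpha_0$. Such paths thus converge uniformly to $\alpha_0$ as $r\to0$ and $x\to x_0$, uniformly in $\tau$. They are straight away from the boundary, whereas $\alpha_0$ is curved on both sides of $b$. So they must touch the unit circle shortly before $b$ and shortly after it, and follow the minor arc in between. We can therefore fix $r$ and an open disk $N$ about $x_0$ such that, for all $\tau$, every shortest path to a point of $N$ passes through $b$.

We claim that $b$ has two shortest paths for some $\tau$. Otherwise, its shortest path depends continuously on $\tau$ by Lemma \ref{lem:geo}. Close this path with a fixed arc from $b$ to $x_d$ that misses the segment $\{c_\tau:|\tau|\le2r\}$. The winding number of the resulting loop about $c_\tau$ is then constant. For $\tau=\pm2r$, however, the path is the same piece of $\alpha_0$, which crosses the segment exactly once and transversally. The two winding numbers thus differ by one, a contradiction. For a value of $\tau$ given by the claim, $N$ is disjoint from $\mathcal U$, and Step 1 excludes an optimal feedback.

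\medskip\noindent\textbf{Step 3: higher dimensions.} Let $h$ be a smooth defining function of this $\F_\tau$. Let $\chi\ge0$ be a smooth radial function on $\R^{n-2}$ that vanishes for $|z|\le1$, has positive radial derivative for $|z|>1$, and tends to infinity. The set $\F=\{(y,z):h(y)\ge\chi(z)\}$, with destination $(x_d,0)$, has smooth boundary and satisfies Assumption \ref{as}. Moreover,
\[
\F_\tau\times\mathcal B(0,1)\subset\F\subset\F_\tau\times\R^{n-2}.
\]
For $(y,z)\in N\times\mathcal B(0,1)$ and each planar shortest path $\alpha$ to $y$, the curve $t\mapsto(\alpha(t),tz)$ lies in $\F$. It minimizes the energy even in $\F_\tau\times\R^{n-2}$. Hence $\F\setminus\mathcal U$ has positive measure, and Step 1 applies again. \qed

\end{document}
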